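# THE COST OF RARE-EVENT SIMULATION FOR BLACK-BOX CONVEX LOSSES UNDER AN ARBITRARY ELLIPTICAL LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many evaluations of an unknown convex function are needed to estimate the small probability that it exceeds a threshold. The $m$ inputs have a known elliptical law, whose radial part is arbitrary apart from having no atom at zero. For probabilities down to $p$, we determine the worst-case number over all adaptive randomized methods, up to a factor polynomial in $m$ and $\ln(1/p)$. We also treat the case where an upper bound on the probability is known, as it is after a large deviations analysis. There our bounds match up to a factor $m^{11}p^{-o(1)}$, with a slack of $mp^{-o(1)}$ in the prior bound. The worst safe sets are balls in the first problem and shadows of balls in the second. The second result rests on an approximate Ehrhard inequality for the sphere, which we prove.

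## 1 INTRODUCTION

Our subject is the work needed to estimate a small loss probability when the loss can only be evaluated scenario by scenario. Huang and Shahabuddin (2004) gave a single importance sampling scheme, hazard rate twisting, for both light and heavy tails. Under a scaling condition it is asymptotically logarithmically efficient (ALE) for a fixed function of a fixed number of inputs. Their main application is value-at-risk with elliptical risk factors. They treat the actual loss on two written calls, instead of its quadratic approximation, and suggest that general portfolios can be handled alike.

In this paper we determine how far any black-box method can carry that program for convex losses. The number of risk factors may grow with the rarity of the event, and no regularity is asked of the radial law. There are two versions of the question, according to whether or not the log-asymptotics of the probability have been found before the simulation begins.

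The answers can be far apart. Take high-dimensional normal factors whose volatility is tripled in a rare crisis, and losses slightly rarer than the crisis. Without prior knowledge the worst-case cost is about $1/p$, as for naive simulation. With it the cost is about $p^{-1/5}$. The usual lower bound, which hides a cap in a ball, gives only $p^{-1/9}$. Section 8 makes these statements precise.

Efficient estimators for elliptical factors are known for particular losses (see, e.g., Glasserman, Heidelberger and Shahabuddin 2002, Huang and Shahabuddin 2003, Blanchet and Rojas-Nandayapa 2011). The closest black-box results are those of Deo and Murthy (2021), who obtain logarithmic efficiency for a fixed asymptotically homogeneous loss, and Arief et al. (2021), who certify upper bounds under a shape constraint. Bai, Dieker and Lam (2023) show that exponential tilting deteriorates with the dimension. These papers do not give matching bounds over all methods, and we know of no published result that does so for general elliptical laws.

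Several of our devices are borrowed. Hiding a random cap is standard in convex oracle complexity (Brieden et al. 2001). Our sampler combines multicanonical weights (Berg and Neuhaus 1992) with regeneration (Geyer and Thompson 1995; see also Wang et al. 2020), and its analysis uses the overlap argument of Lovász and Simonovits (1993). Lemma 5.1(b) is akin to a result of Landau and Shepp (1970). The proof in Section 6 was suggested by Borell (2003) and by the martingale representation in Eldan and Mikulincer (2020). We have not seen its conclusion elsewhere.

Section 2 states the problem and the results, and Section 3 gives examples. The lower bounds are in Section 4. Section 5 develops the sampler and settles the case without prior knowledge. Section 6 proves the inequality on the sphere, which Section 7 uses to settle the other case. Section 8 returns to the examples.

The reader should note that we count only evaluations of the loss, and that the polynomial factors are not optimized. The lower bounds do not apply to methods that inspect a formula for the loss.

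## 2 THE PROBLEM

Affine maps preserve convexity, so we may take $X=RU$. Here $U$ has the uniform law $\sigma$ on the unit sphere of $\mathbb R^m$, $m\ge2$, and $R>0$ is independent of $U$. The law of $R$ is known and arbitrary. For a convex $h:\mathbb R^m\to\mathbb R$ and a threshold $y$, we wish to estimate $\alpha=P(h(X)>y)$. We call $K=\{h\le y\}$ the safe set.

Let $0<p<1/8$, $\bar p\ge p$ and $L=\ln(1/p)$. Define $W(p,\bar p)$ as the least $k$ for which some adaptive randomized method, using at most $k$ evaluations, returns $\hat\alpha$ with
$$P\big(|\hat\alpha-\alpha|\le\tfrac14\max(\alpha,p)\big)\ge\tfrac34$$
for every convex $h$ with $\alpha\le\bar p$. Thus $\bar p=1$ means no prior knowledge, while known log-asymptotics correspond to $\bar p=p^{1-o(1)}$.

Let $C(s)$ be the $\sigma$-measure of a cap of angular radius $s$. Write
$$\chi(t)=C(\arccos t)=P(U_1>t),\qquad \bar F(b)=P(X_1>b),$$
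and set
$$B(p)=\sup\Big\{\frac1{\chi(b/r)}:\ 0<b<r,\ \ \bar F(b)\ge4\max\big(p,P(R>r)\big)\Big\}.$$

**Theorem 2.1** *There is an absolute constant $c$ such that, for all $m\ge2$, all laws of $R>0$ and all $p<1/8$,*
$$\tfrac12B(p)\le W(p,1)\le c\,m^8L^7B(p).$$

For the second result, let $e$ be the first coordinate vector, $0<r\le d<\infty$ and $\delta=\arccos(r/d)$. Define
$$K_{r,d}=\{x:\langle u,x\rangle\le r\text{ for all unit }u\text{ with }\angle(u,e)\le\delta\}.$$
For $d>r$ this is the ball of radius $r$ together with the shadow it casts from a lamp at $de$. The probability of leaving it is a one-dimensional integral:
$$\alpha_{r,d}=E\big[C(\delta+\arccos(r/R));\,R>r\big].\tag{1}$$
Let $N(p,\bar p)$ be the supremum of $1$ and of the ratios $\chi(b/d)/\chi(b/r)$ over all $0<b<r\le d$ with
$$4\max(p,\alpha_{r,d})\le\bar F(b)\le\bar p/2.\tag{2}$$

**Theorem 2.2** *For each $\epsilon>0$ there is a constant $c_\epsilon$ such that, for all $m\ge2$, all laws of $R>0$, all $p<1/8$ and all $\bar p\ge p$,*
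$$\tfrac12N(p,\bar p)\le W(p,\bar p)\le c_\epsilon\,m^{11}p^{-\epsilon}\,N(p,\,mp^{-\epsilon}\bar p).$$

The upper bounds use only whether $h(x)>y$. The lower bounds persist if each evaluation also returns all subgradients.

## 3 EXAMPLES

The Black-Scholes price of a call, extended by zero to negative prices, is convex in the underlying. Hence any book of shares and written calls has a convex loss. We will use three models for the factors. Below, $Z$ is standard normal in $\mathbb R^m$ and independent of the other variables.

**Example 1** (*Variance mixtures*): $X=\sqrt V Z$, with $P(V>v)=\exp(-v^\beta)$. The case $\beta=1$ is the multivariate Laplace law used by Huang and Shahabuddin (2003).

**Example 2** (*Bounded factors*): $X$ is uniform on the unit ball. This law is not a normal mixture.

**Example 3** (*A rare crisis*): $X=Z$ in calm periods and $X=\kappa Z$ in a crisis, where $\kappa>1$. We look at losses slightly rarer than the crisis, by giving the crisis probability $p^{1-2\eta}$ and taking $\bar p=p^{1-\eta}$ for a small $\eta>0$.

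## 4 LOWER BOUNDS ON THE COST

At least one evaluation is needed to tell $\alpha=0$ from $\alpha=p$. Now fix $b,r,d$ satisfying (2), and take $y=1$. Let $u$ be uniform on the unit vectors with $\langle u,de\rangle>b$. With $g_0$ the gauge of $K_{r,d}$, put
$$h_0=\max(g_0,1/2),\qquad h_u(x)=\max\big(h_0(x),\langle u,x\rangle/b\big).$$
The first loss has probability $\alpha_{r,d}$. The second has probability between $\bar F(b)$ and $\bar p$. By (2), no output is acceptable for both.

For $x\in K_{r,d}$, the segment from $x$ to $de$ contains a point $x_0$ with $|x_0|\le r$. Otherwise some unit vector would have inner product above $r$ with both endpoints, contradicting the definition of $K_{r,d}$. If $\langle u,x\rangle\ge b$, then $\langle u,x_0\rangle\ge b$. Therefore
$$P(\langle u,x\rangle\ge b)\le\chi(b/r)/\chi(b/d).$$
For an arbitrary $x$, apply this to $x/h_0(x)\in K_{r,d}$. Outside an event of the displayed probability, $h_u=h_0$ in a neighborhood of $x$.

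Run a method on $h_0$ and on $h_u$ with the same random numbers. By the union bound, the two runs differ with probability at most $k\chi(b/r)/\chi(b/d)$. They must differ with probability at least $1/2$. This gives the lower bound in Theorem 2.2.

For Theorem 2.1, use the ball of radius $r$ in place of $K_{r,d}$, and take $u$ uniform on the whole sphere.

## 5 FAST SIMULATION

### 5.1 Preliminaries: Caps and Gauges

Put $n=m-1$. We have $C(s)=c_m\int_0^s\sin^{m-2}t\,dt$, where $c_m\ge1/\pi$ is increasing and $c_m\sim\sqrt{m/2\pi}$. We use the standard bounds
$$\frac{\sin^ns}{4m}\le C(s)\le\sin^ns\quad(s\le\pi/2),\qquad C(ts)\le t^nC(s)\quad(1\le t\le\pi/s).\tag{3}$$
Lévy's isoperimetric inequality (see, e.g., Ledoux 2001) says that the angular $\Delta$-neighborhood $S^\Delta$ of a set of measure $C(s)>0$ has measure at least $C(s+\Delta)$. Since $C$ is log-concave, it follows that for $0<a\le1$,
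$$\sigma(S)\ge aC(s)\quad\Longrightarrow\quad\sigma(S^\Delta)\ge aC(s+\Delta).\tag{4}$$

A gauge is a finite, non-negative, convex, positively homogeneous function $g$. Let $\|g\|$ be its maximum on the sphere, which is also its Lipschitz constant. For $0<\theta<\pi/2$ define
$$Q(\theta)=\max\{t:\sigma(g\ge t)\ge C(\theta)\}.$$
Then $Q$ is non-increasing and $\sigma(g>Q(\theta))\le C(\theta)$.

**Lemma 5.1** *(a) If $b\|g\|\le1$, then $\phi=\arccos(bg)$ is 1-Lipschitz for angular distance on the sphere. (b) The ratio $Q(\theta)/\cos\theta$ is non-decreasing and is at least $\|g\|$.*

*Proof.* (a) Write $bg(x)=\max_u\langle u,x\rangle$ over a compact set of vectors with $|u|\le1$. Extend each $u$ to a unit vector of $\mathbb R^{m+1}$. Then $\phi(x)$ is the angular distance from $(x,0)$ to the set of extended vectors.

(b) We may assume $g\not\equiv0$. Since $g$ dominates a linear form of norm $\|g\|$, we have $Q(\theta)\ge\|g\|\cos\theta$. Apply (a) with $b=\cos\theta/Q(\theta)$. Then $\sigma(\phi\le\theta)\ge C(\theta)$, so by (4) the same holds at every $\theta'\in(\theta,\pi/2)$. This says that $Q(\theta')\ge\cos\theta'/b$. ∎

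### 5.2 A Random Walk Estimator

Fix $b>0$ with $\bar F(b)>\alpha$. Then $K$ contains the ball of radius $b$, since otherwise its complement would contain a half-space of probability $\bar F(b)$. Let $g$ be the gauge of $K$, and define subsets of the sphere by
$$A(s)=\{x:h(bx/\cos s)>y\}=\{\phi<s\},\qquad s<\pi/2.$$
For $s\ge\pi/2$ let $A(s)$ be the whole sphere. Lemma 5.1 gives $A(s)^\Delta\subseteq A(s+\Delta)$.

Set $s_j=\frac\pi2(1+\frac1{2m^2})^{-j}$ and $C_j=C(s_j)$. Let $J$ be the first index with $C_J\le p$. By (3),
$$C_{j-1}\le2C_j,\qquad C_J\ge p/2,\qquad J\le3m^2L.$$

The walk has states $(j,x)$, with $0\le j\le J$ and $x\in E_j:=A((1+2/m)s_j)$. It starts at $(0,U)$. At each step it makes one of the following moves, each with probability $1/3$, and stays put if the move is refused.

- Draw $x'$ uniformly from the cap of radius $s_j/m$ about $x$. Move to $(j,x')$ if $x'\in E_j$.
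- Move to $(j+1,x)$ if $j<J$ and $x\in E_{j+1}$.
- If $j=0$, stop. Otherwise move to $(j-1,x)$ with probability $C_j/C_{j-1}$.

Partition $(b,\infty)$ into the intervals $I_j=(b/\cos s_{j+1},\,b/\cos s_j]$ for $j<J$ and $I_J=(b,\,b/\cos s_J]$. Put $w_j=C_jP(R\in I_j)$. Since $C_j\le2C_{j+1}$,
$$w:=\sum_jw_j\le2\bar F(b)+p.$$
At each visit to a state $(j,x)$ with $w_j>0$, draw a fresh $R$ conditioned on $I_j$ and score $\frac23w_jI(h(Rx)>y)$. The output sample $Y$ is the total score.

### 5.3 The Second Moment

Define
$$D=\sup\{\sigma(A(s))/C(s):\ s\le\pi/2,\ C(s)\ge p/2\}.$$

**Lemma 5.2** *We have $EY=\alpha$ and $EY^2\le2400J^2(\alpha+w)^2$. One sample uses at most $45JD$ evaluations on average.*

*Proof.* Let $\nu$ be the measure equal to $\sigma/C_j$ on $\{j\}\times E_j$. The substochastic transition operator $\mathcal P$ is self-adjoint on $L^2(\nu)$. From every state, the chance of stopping within $J+1$ steps is bounded below, so $\mathcal P^k1\to0$ uniformly and geometrically.

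The initial law has $\nu$-density $\frac32(1-\mathcal P1)$. Summing over time, the expected occupation measure is $\frac32\nu$. If $f$ denotes the mean score of a state, then
$$EY=\tfrac32\int f\,d\nu=\sum_jP(R\in I_j,\ h(X)>y)=\alpha.$$
Each step takes at most two evaluations, and $\sigma(E_j)/C_j\le e^2D$ by (3). This gives the bound on the work.

For a bounded function $F=(F_j)$ of the state, let $\mathcal E=\langle F,F-\mathcal PF\rangle_\nu$. With $k_j$ the cap proposal kernel,
$$\mathcal E=\frac23\int F_0^2\,d\sigma+\sum_{j\ge1}\frac1{3C_{j-1}}\int_{E_j}(F_j-F_{j-1})^2d\sigma+\sum_j\frac1{6C_j}\iint_{E_j^2}(F_j(x)-F_j(x'))^2k_j(x,dx')\,\sigma(dx).$$
We claim that for every $j$ and $t>0$,
$$\min\big\{1,\ \sigma(A(s_j)\cap\{F_j>t\})/C_j\big\}\le(42J)^2\mathcal E/t^2.\tag{5}$$

Let $\tau=t/(6J)$. For $1\le i\le J$, let $G_i$ consist of the points $x\in A(s_{i-1})$ such that either

- $|F_i(x)-F_{i-1}(x)|>\tau$, or
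- $|F_i(x)-F_i(x')|>\tau$ on at least a quarter of the cap of radius $s_i/m$ about $x$.

All these caps lie in $E_i$, so Chebyshev's inequality gives $\sum_i\sigma(G_i)/C_i\le24\mathcal E/\tau^2$.

Starting with $S_j=A(s_j)\cap\{F_j>t\}$, define
$$S_{i-1}=(S_i\setminus G_i)^{s_{i-1}-s_i}\setminus G_i\ \subseteq A(s_{i-1}).$$
Two caps of radius $s_i/m$ whose centers are within $s_{i-1}-s_i$ share a fraction at least $(1-\frac1{2m})^n\ge\frac12$ of their measure. If both centers lie in $A(s_{i-1})\setminus G_i$, their $F_i$-values therefore differ by at most $2\tau$. So the lower bound on $F$ drops by at most $3\tau$ per level, and $F_0>t/2$ on $S_0$.

Put $a_i=\min\{1,\sigma(S_i)/C_i\}$. Then $a_0\le12\mathcal E/t^2$, and (4) gives $a_{i-1}\ge a_i-2\sigma(G_i)/C_i$. Hence $a_j\le(12+1728J^2)\mathcal E/t^2$, which proves (5).

Now take $F=\sum_{k\ge0}\mathcal P^kf$, so that $\mathcal E=\langle f,F\rangle_\nu$. Let $t_0=42J\sqrt{\mathcal E}$. At level $j$, the function $f$ is at most $\frac23w_j$ and vanishes outside $A(s_j)$. By (5), $\int_{\{F>t\}}f\,d\nu\le\frac23wt_0^2/t^2$ for $t>t_0$. For every $t$ this integral is at most $\frac23\alpha$. Integrating over $t$ gives
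$$\mathcal E\le\tfrac23(\alpha+w)t_0,\qquad\text{so}\qquad\mathcal E\le784J^2(\alpha+w)^2.$$
Finally, expanding the square of the total score gives $EY^2\le w\alpha+3\langle f,F\rangle_\nu$. ∎

### 5.4 The Complete Algorithm

**Lemma 5.3** *Let $\Lambda,\bar D\ge1$. Suppose that for each $q\in[p,\min(\bar p,1)]$ with $\Lambda q<1/2$ there is a $b>0$ such that $q<\bar F(b)\le\Lambda q$, and $D\le\bar D$ for every convex $h$ with $\alpha\le q$. Then $W(p,\bar p)=O(m^6L^5\Lambda^2\bar D)$.*

*Proof.* Start with $q=\min(\bar p,1)$ and repeat two steps.

1. Estimate $\alpha$ by a sample mean. Use naive simulation if $\Lambda q\ge1/2$, and $Y$ otherwise.
2. Return the estimate if it is at least $q/4$ or if $q<2p$. Otherwise halve $q$.

There are at most $2L$ stages. In a stage with $\alpha\le q$, Lemma 5.2 shows that $O(LJ^2\Lambda^2)$ samples give error at most $q/32$, except with probability $1/(16L)$. If no stage fails, then $\alpha\le q$ throughout and the output is acceptable.

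The expected work in stages with $\alpha\le q$ is $O(L^2J^3\Lambda^2\bar D)$. Abandon the run at eight times this bound. The total failure probability is at most $1/8+1/8$. ∎

*Proof of the upper bound in Theorem 2.1.* Take $\Lambda=4(1+L)$, so that only $q<1/8$ need be considered. Let $G(r)=P(R\ge r)$ and
$$b=\max\{r\cos s:\ r\ge0,\ 0\le s\le\pi/2,\ G(r)C(s)\ge4q\}.$$
The maximum is positive and is attained, say at $(r_*,s_*)$. Hence $\bar F(b)\ge4q$. By maximality, $G(r)\chi(b/r)\le4q$ for $r>b$. Since $P(G(R)\le t)\le t$, we obtain
$$\bar F(b)\le E\min\{1,4q/G(R)\}\le\Lambda q.$$

Let $\alpha\le q$, $s<\pi/2$, $r=b/\cos s$ and $a=\sigma(A(s))$. Then $aG(r)\le q$. In particular $\sigma(A(s_*))<C(s_*)$, so (4) forces $a\le C(s)$ when $s\le s_*$. If $s>s_*$ and $a\le2C(s_*)$, then $a\le2C(s)$.

In the remaining case define $b'\in(0,b]$ by $\chi(b'/r_*)=C(s_*)/a$. Then $\bar F(b')\ge4q/a$, so $(b',r)$ is allowed in the definition of $B(p)$. The ratio $(r^2-b'^2)/(r^2-b^2)$ is non-increasing in $r$, so (3) gives
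$$\frac{\chi(b'/r)}{\chi(b/r)}\le16m^2\,\frac{\chi(b'/r_*)}{\chi(b/r_*)}=\frac{16m^2}a.$$
Thus $D\le16m^2B(p)$, and Lemma 5.3 applies. ∎

This proof uses a hard instance of probability at least $4q/a$, which a prior bound may exclude. Theorem 2.2 needs a hard instance whose probability is close to $q$.

## 6 AN EHRHARD INEQUALITY FOR THE SPHERE

Ehrhard (1983) proved that $t\mapsto\Phi^{-1}(P(g(Z)\le t))$ is concave for convex $g$, where $\Phi$ is the standard normal cdf. Equivalently, the $\Phi(t)$-quantile $\Gamma(t)$ of $g(Z)$ is convex in $t$. We need a spherical counterpart that reaches exponentially small quantiles, where the normal approximation fails.

### 6.1 A Lemma on Planar Sections

**Lemma 6.1** *Fix $\eta\in(0,1)$, and let $m$ be sufficiently large in terms of $\eta$. Let $\theta_0,\theta_1,\theta_2\in(0,\pi/2)$ have sines at least $\eta$. Let $S_0,S_1,S_2$ be Borel subsets of the sphere with*
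$$\sigma(S_0)\ge e^{\eta m}\sin^m\theta_0,\qquad1-\sigma(S_i)\le e^{-\eta m}\sin^m\theta_i\quad(i=1,2).$$
*Then there are $u,v\in\mathbb R^m$ such that $u\cos\theta_i+v\sin\theta_i$ is within Euclidean distance $\eta$ of $S_i$ for $i=0,1,2$.*

*Proof.* We shrink three subspheres together, keeping their centers in the required form. Let $f_0$ be the indicator of $S_0$. For $i=1,2$ let
$$f_i(x)=\exp\big(-m^2(m^{-1/2}-\operatorname{dist}(x,S_i))_+\big).$$
Then $\ln f_i$ is $m^2$-Lipschitz and $\int f_i\,d\sigma\le2e^{-\eta m}\sin^m\theta_i$.

A configuration consists of a subspace $E$ of dimension $k$, orthogonal vectors $u,v\in E^\perp$, and numbers $0<\xi\le\zeta\le1$ with $|u|^2=1-\xi^2$ and $|v|^2=1-\zeta^2$. Put
$$r_i=(\xi^2\cos^2\theta_i+\zeta^2\sin^2\theta_i)^{1/2},\qquad\rho_i=\frac{r_i}{\zeta\sin\theta_i}\in[1,1/\eta].$$
As $w$ runs over the unit sphere of $E$, the points $u\cos\theta_i+v\sin\theta_i+r_iw$ form a subsphere of the unit sphere. Let $\sigma_i$ be the mean of $f_i$ on it, and put $D_i=\sigma_i\rho_i^k$.

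Initially $E=\mathbb R^m$ and $u=v=0$, so $D_0\ge e^{\eta m}$ and $D_1,D_2\le2e^{-\eta m}$. We describe one step under the assumption
$$k\ge m/2,\qquad D_0\ge e^{\eta m/2},\tag{6}$$
which implies $\sigma_0\ge\eta^m$. Primes mark values after the step. Let $T$ be the set of $w$ that give a point of $S_0$.

*Case 1: some unit vector $z\in E$ has $\langle w,z\rangle\ge m^{-1/4}$ on a fraction at least $\exp(-2m^{1/4})$ of $T$.*

By (3), the cap about $z$ of radius $\arcsin(1/\rho_0)$ has measure at most $\rho_0^{1-k}=\rho_0\sigma_0/D_0$. By (6), this accounts for less than half of that fraction. Slice $T$ according to the angle with $z$. Some angle $\varphi_0$ with $\cos\varphi_0\ge m^{-1/4}$ and $\sin\varphi_0>1/\rho_0$ then gives a slice in which the relative measure $\sigma_0'$ of $T$ satisfies
$$\sigma_0'\sin^{k-2}\varphi_0\ge\exp(-2m^{1/4})\,\sigma_0/m.$$

Define $\lambda$ by $r_0\cos\varphi_0=\lambda\xi\cos\theta_0$. The condition $\sin\varphi_0>1/\rho_0$ says that $\lambda<1$. Keep $v$ and $\zeta$, and set
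$$u'=u+\lambda\xi z,\qquad\xi'=\xi\sqrt{1-\lambda^2},\qquad E'=E\cap z^\perp.$$
The new $i$th subsphere is the slice of the old one at the angle $\varphi_i$ given by $r_i\cos\varphi_i=\lambda\xi\cos\theta_i$. Also $\rho_i'=\rho_i\sin\varphi_i$, so $\sin\varphi_i\ge\eta$.

For $i=1,2$, consider the slices at angles $\varphi$ within $m^{-2}$ of $\varphi_i$. On each, the mean of $f_i$ is at least $\sigma_i'/3$, and $\sin^{k-2}\varphi\ge\frac12\sin^{k-2}\varphi_i$. Integrating over them gives $\sigma_i'\sin^{k-2}\varphi_i\le m^2\sigma_i$. Consequently
$$D_0'\ge\exp(-3m^{1/4})D_0,\qquad D_i'\le m^2D_i\quad(i=1,2).$$

*Case 2: there is no such vector.*

Let $\tau=m^{-3/4}$, and let $(z_1,z_2)$ be a uniformly random orthonormal pair in $E$. Set
$$u'=u+\sqrt\tau\,\xi z_1,\quad v'=v+\sqrt\tau\,\zeta z_2,\quad(\xi',\zeta')=\sqrt{1-\tau}\,(\xi,\zeta),\quad E'=E\cap\{z_1,z_2\}^\perp.$$
The $\rho_i$ are unchanged. By rotation invariance, $\sigma_i'$ has mean $\sigma_i$.

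The second moment of $\sigma_0'$ is the probability that two conditionally independent uniform points of the new subsphere both lie in $S_0$. In the old coordinate $w$, these points form an orthogonally invariant pair. Their inner product is $t=\tau+(1-\tau)t'$, where $t'$ has density $c_{k-2}(1-t'^2)^{(k-5)/2}$. For an independent pair the inner product has density $c_k(1-t^2)^{(k-3)/2}$. Moreover,
$$\frac{1-t'^2}{1-t^2}=\frac{1-2\tau/(1+t)}{(1-\tau)^2}\le1+4\tau t_+.$$

On the event $1-t'^2\ge1/m$, the likelihood ratio of our pair to an independent pair is therefore at most $2m\exp(2m^{1/4}t_+)$. The complementary event has probability at most $2m^{-(k-3)/2}\le\sigma_0^2$. Since Case 1 fails, an independent pair lies in $T\times T$ with $t\ge m^{-1/4}$ with probability at most $\exp(-2m^{1/4})\sigma_0^2$. So the second moment is at most
$$2m(e^2+1)\sigma_0^2+\sigma_0^2\le18m\sigma_0^2.$$

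By the Paley-Zygmund inequality, $\sigma_0'\ge\sigma_0/2$ with probability at least $1/(72m)$. By Markov's inequality, $\sigma_i'>m^2\sigma_i$ with probability at most $m^{-2}$. We can therefore choose $(z_1,z_2)$ so that
$$D_0'\ge\eta^2D_0/2,\qquad D_i'\le m^2D_i\quad(i=1,2).$$

*Conclusion.* Stop once $\zeta\le\eta/2$. This allows $O(m^{3/4})$ steps of the second kind. A step of the first kind multiplies $\rho_0\in[1,1/\eta]$ by at most $\exp(-m^{-1/2}/2)$, so there are $O(m^{1/2})$ of those.

Throughout, $k=m-o(m)$, and each $\ln D_i$ moves in the unfavorable direction by $O(m^{3/4}\ln m)$ in total. Hence (6) persists. At the end $\sigma_0>0$ and $\sigma_1,\sigma_2<1$, so the $i$th subsphere contains a point within $m^{-1/2}$ of $S_i$. Its radius is at most $\zeta\le\eta/2$. ∎

### 6.2 Approximate Convexity of the Quantiles

For a gauge $g\not\equiv0$, define $H$ by $H(\cot\theta)=Q(\theta)/\sin\theta$. By Lemma 5.1, $H(z)$ is non-decreasing and $H(z)/z$ is non-increasing. So changing $z$ by a given factor changes $H(z)$ by at most that factor. The same is true of $Q$ as a function of $z=\cot\theta$.

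**Theorem 6.2** *For all $\epsilon>0$ and $M>1$ there is a $T$ with the following property. In any dimension $m\ge2$, suppose that*
$$T/\sqrt m\le z_-<z_+\le M\min(1,z_-).$$
*Then, for every gauge $g\not\equiv0$, the function $H$ is at most $1+\epsilon$ times its convex envelope on $[z_-,z_+]$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\sqrt m\,z_-\to\infty$, and hence $m\to\infty$. Each has points $z_1,z_2$ and $z_0=\omega z_1+(1-\omega)z_2$ in the interval, with $0\le\omega\le1$, such that
$$H(z_0)>(1+\epsilon)\big(\omega H(z_1)+(1-\omega)H(z_2)\big).\tag{7}$$
Along a subsequence, either $z_+\to0$ or $z_-$ stays bounded away from zero.

Suppose first that $z_+\to0$. Fix a small $a>0$, and let $t\to\infty$ with $t=o(\sqrt m)$. The ratio $|Z|/\sqrt m$ leaves $[1-a,1+a]$ with probability exponentially small in $m$, which is negligible beside $e^{-t^2}$. Comparing $U_1$ with $Z_1=|Z|U_1$, for arbitrarily small $a$, gives $-\ln C(\operatorname{arccot}(t/\sqrt m))\sim t^2/2$. Comparing $g(U)$ with $g(Z)$ then gives, eventually,
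$$\frac{\Gamma((1-a)t)}{1+a}\le\sqrt m\;Q\big(\operatorname{arccot}(t/\sqrt m)\big)\le\frac{\Gamma((1+a)t)}{1-a}.$$
By the regularity of $Q$ noted above, $\Gamma(\sqrt m\,z_i)\sim\sqrt m\,H(z_i)$. Now (7) contradicts the convexity of $\Gamma$.

Suppose next that $z_-$ is bounded away from zero. Let $\theta_i=\operatorname{arccot}z_i$, fix a small $a>0$, and put
$$S_0=\{g\ge(1-a)Q(\theta_0)\},\qquad S_i=\{g\le(1+a)Q(\theta_i)\}\quad(i=1,2).$$
The regularity of $Q$ gives
$$\sigma(S_0)\ge C(\operatorname{arccot}((1-a)z_0)),\qquad1-\sigma(S_i)\le C(\operatorname{arccot}((1+a)z_i)).$$
By (3), Lemma 6.1 eventually applies for any sufficiently small fixed $\eta$. Choose $\eta\le a\cos\theta_i$ for all $i$, so that $\eta\|g\|\le aQ(\theta_i)$. The resulting vectors satisfy
$$g(z_0u+v)\ge(1-2a)H(z_0),\qquad g(z_iu+v)\le(1+2a)H(z_i)\quad(i=1,2).$$
For small $a$, (7) now contradicts the convexity of $g$. ∎

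## 7 FAST SIMULATION WITH A PRIOR BOUND

We now prove the upper bound in Theorem 2.2. Fix $\epsilon\in(0,1)$. We may assume that $p$ is small in terms of $\epsilon$, since otherwise naive simulation suffices.

In Lemma 5.3 take $\Lambda=20mp^{-\epsilon}$, and define $b$ by $\bar F(b)=\Lambda q$. Write $N=N(p,2\Lambda\bar p)$. We will show that $\alpha\le q$ implies
$$D\le64m^3p^{-2\epsilon}N.\tag{8}$$
The theorem then follows on renaming $\epsilon$.

Fix $s<\pi/2$ with $C(s)\ge p/2$. Let $r_0=b/\cos s$, and write $\sigma(A(s))=C(\theta_*)$. We may assume $\theta_*>s$. We will construct a shadow with
$$\alpha_{r,d}\le p+4mp^{-\epsilon}\alpha.\tag{9}$$
Then $4\max(p,\alpha_{r,d})\le\bar F(b)$. Also $b<r$, because $\bar F(r)\le\alpha_{r,d}$ by (1). Any such shadow therefore satisfies
$$\chi(b/d)/\chi(b/r)\le N.\tag{10}$$

### 7.1 The Case $m\le\epsilon L$

Take $r=r_0$ and $\delta=\theta_*/3$. On the sphere of any radius $R>r$, the complement of $K$ has relative measure at least $C(\theta_*)$. That measure is also at least $\chi(r/R)$, since the complement contains a half-space at distance $r$.

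By (1) and (3), $\alpha_{r,d}\le2^n\alpha$, which gives (9). Moreover $\chi(b/d)\ge C(\delta)\ge3^{-n}C(\theta_*)$. So (10) gives $C(\theta_*)/C(s)\le p^{-2\epsilon}N$.

### 7.2 The Case $m>\epsilon L$

Put $M=e^{8/\epsilon}$, and define $\theta_-<\theta_+$ by
$$\cot^2\theta_-=ML/m,\qquad\cot^2\theta_+=\epsilon L/m.$$
Concavity gives $\ln(1+ML/m)\ge(\epsilon L/m)\ln(1+M/\epsilon)\ge8L/m$. So (3) yields
$$C(\theta_-)\le p/2,\qquad C(\theta_+)\ge p^\epsilon/(4m).$$
In particular $\theta_-\le s$. Let $\theta_0=\min(\theta_*,\theta_+)$, so that $Q(\theta_0)\ge1/r_0$.

Apply Theorem 6.2 on $[\cot\theta_+,\cot\theta_-]$, with $\epsilon/M$ and $\sqrt{M/\epsilon}$ as its two parameters. Take a supporting line of the convex envelope at $\cot\theta_0$. One exists even at an endpoint, because $H$ is Lipschitz on the interval. Multiplying the line by $\sin\theta$ gives a function $\psi(\theta)=\cos(\theta-\delta)/r$, with $r>0$ and $|\delta-\theta_0|<\pi/2$, such that
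$$\psi\le Q\ \text{ on }[\theta_-,\theta_+],\qquad\psi(\theta_0)\ge\frac1{(1+\epsilon/M)r_0}.\tag{11}$$

We can arrange $0\le\delta\le\theta_+$ without losing (11).

- If $\delta<0$, replace $\psi$ by $\psi(\theta_0)\cos\theta/\cos\theta_0$. This is at most the old $\psi$ for $\theta\le\theta_0$. It is at most $Q$ for $\theta\ge\theta_0$, by Lemma 5.1(b).
- If $\delta>\theta_+$, replace $\psi$ by $\psi(\theta_+)\cos(\theta-\theta_+)$. This is at most $Q(\theta_+)$, and its value at $\theta_0$ is no smaller than before.

Set $d=r/\cos\delta$. To check (9), let $R>r$ and $\theta=\delta+\arccos(r/R)$. If $\theta\le\theta_-$, then $C(\theta)\le p$. Otherwise every $\theta'<\theta$ in $[\max(\delta,\theta_-),\theta_+]$ has $Q(\theta')\ge\psi(\theta')>1/R$. Hence $\sigma(g>1/R)\ge C(\min(\theta,\theta_+))$. In both cases
$$C(\theta)\le p+4mp^{-\epsilon}\sigma(g>1/R).$$
Integrating over $R$ proves (9).

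It remains to compare $C(\theta_*)/C(s)$ with (10). Define acute angles by
$$\cos\gamma_1=b/r,\qquad\cos\gamma_2=b/d=\cos\gamma_1\cos\delta,\qquad\cos\gamma_3=\cos\gamma_1\cos(\theta_0-\delta).$$
The three unit vectors
$$(1,0,0),\qquad(\cos\theta_0,\sin\theta_0,0),\qquad(\cos\gamma_1\cos\delta,\ \cos\gamma_1\sin\delta,\ \sin\gamma_1)$$
have determinant $\sin\theta_0\sin\gamma_1$. The components of the first two orthogonal to the third have lengths $\sin\gamma_2$ and $\sin\gamma_3$. Therefore
$$\sin\theta_0\sin\gamma_1\le\sin\gamma_2\sin\gamma_3.$$
By (11), $\cos\gamma_3\ge\cos s/(1+\epsilon/M)$. Since $\cot^2s\le ML/m$, it follows that $\sin^2\gamma_3\le(1+2\epsilon L/m)\sin^2s$. Using (3) and (10),
$$\frac{C(\theta_0)}{C(s)}\le4m\Big(\frac{\sin\theta_0}{\sin s}\Big)^n\le4mp^{-\epsilon}\Big(\frac{\sin\gamma_2}{\sin\gamma_1}\Big)^n\le16m^2p^{-\epsilon}N.$$
Finally $C(\theta_*)\le C(\theta_0)/C(\theta_+)\le4mp^{-\epsilon}C(\theta_0)$. This proves (8), and with it Theorem 2.2. ∎

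## 8 ILLUSTRATION OF THE BOUNDS

In Examples 1 and 3 we let $p\to0$ with $m/L\to\infty$ and $\ln m=o(L)$. Then $|Z|/\sqrt m$ leaves any fixed neighborhood of 1 with probability $o(p^2)$.

**Example 1 (Contd.)**: Write $\bar F(b)=e^{-\ell}$, where $\ell\le L$. As $\ell\to\infty$, the Laplace principle gives $b^2/2\sim\max_vv(\ell-v^\beta)$. The smallest $r$ allowed in $B(p)$ has $r^2\sim m\ell^{1/\beta}$. For bounded $\ell$, the quantity $mb^2/r^2$ stays bounded. By (3),
$$-\ln\chi(b/r)=(1+o(1))\,mb^2/(2r^2)+O(\ln m).$$
Theorem 2.1 therefore gives
$$\frac{\ln W(p,1)}L\to\max_{0\le t\le1}t(1-t^\beta)=\beta(1+\beta)^{-1-1/\beta}.$$
The limit is positive for every $\beta>0$. So in this regime no black-box scheme is ALE uniformly over convex losses.

**Example 2 (Contd.)**: Keep $m$ fixed. Here $\bar F(b)\asymp(1-b)^{(m+1)/2}$, and $P(R>r)=1-r^m$ for $r\le1$. Since $\bar F(b)\le(1-b^m)/2$, every allowed pair has $1-b/r$ at least a constant times $1-b$. The choice $r=1$ is allowed whenever $\bar F(b)\ge4p$. Thus $B(p)\asymp p^{-(m-1)/(m+1)}$, which is the cost up to a power of $L$.

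**Example 3 (Contd.)**: Put $\lambda=b/d$ and $\mu=\sqrt{m(r^{-2}-d^{-2})}$. By (3),
$$\ln\frac{\chi(b/d)}{\chi(b/r)}=-\frac n2\ln\Big(1-\frac{b^2}m\cdot\frac{\mu^2}{1-\lambda^2}\Big)+O(\ln m).\tag{12}$$
Let a prime denote the last $m-1$ coordinates. The event $\{X\notin K_{r,d}\}$ contains
$$\mathcal C=\{\lambda X_1/b+\mu|X'|/\sqrt m>1\}$$
and is contained in $\mathcal C\cup\{|X|\le d\}$.

For the upper bound, consider a triple allowed in $N(p,p^{1-3\eta/2})$. It has $b^2/2\ge(1-2\eta)L$ eventually. For small $\eta$, the crisis then contributes $o(p)$ to $\bar F(b)$. Hence $\bar F(b)\sim1-\Phi(b)$ and $b^2\le2L$. Two further constraints follow from (2).

- We have $\mu<1/\kappa$. Otherwise $\mathcal C$ occurs in every crisis with $Z_1>0$ and $|Z'|\ge\sqrt m$, an event of probability asymptotic to $p^{1-2\eta}/4$.
- We have $\lambda<1-\mu$. Otherwise $\mathcal C$ occurs in every calm period with $Z_1>b$ and $|Z'|\ge\sqrt m$, an event of probability asymptotic to $\bar F(b)/2$.

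Thus $\mu^2/(1-\lambda^2)\le\mu/(2-\mu)<1/(2\kappa-1)$.

For the lower bound, fix $0<\mu<1/\kappa$ and $0<\lambda<1-\mu$. Take $\bar F(b)=4p$, so that $b^2\sim2L$. In a calm period, $\mathcal C$ requires $Z_1/b\ge(1-\mu)/\lambda-o(1)$, up to a negligible event, and this has probability $o(p)$. In a crisis it requires $Z_1/b\ge(1/\kappa-\mu)/\lambda-o(1)$, which contributes $o(p)$ once $\eta$ is small. Also $P(|X|\le d)=o(p)$, because $d=O(\sqrt L)$. So (2) holds.

Letting $\mu\uparrow1/\kappa$ and $\lambda\uparrow1-1/\kappa$, we obtain from Theorem 2.2 and (12) that
$$\lim_{\eta\downarrow0}\liminf_{p\to0}\frac{\ln W(p,p^{1-\eta})}L=\lim_{\eta\downarrow0}\limsup_{p\to0}\frac{\ln W(p,p^{1-\eta})}L=\frac1{2\kappa-1}.$$

A centered ball consistent with the prior bound has $r\ge(1-o(1))\kappa\sqrt m$, so it yields only the exponent $1/\kappa^2$. Without the prior bound one may take $r\sim\sqrt m$ and $b^2\sim2(1-2\eta)L$ in Theorem 2.1, which gives an exponent of at least $1-2\eta$. For $\kappa=3$ and $\eta\downarrow0$, these are the values $1/5$, $1/9$ and $1$ quoted in Section 1.
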